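\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\UGW}{UGW}
\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}

\title{The Debiased Unbalanced Gromov-Wasserstein Divergence:\\ Rigidity and Definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

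\begin{document}
\maketitle

\begin{abstract}
Entropic regularization opens Gromov-Wasserstein (GW) problems to Sinkhorn-type solvers, at the price of a bias. The usual correction subtracts the two self-transport costs. For GW, the corrected loss can vanish on non-isometric spaces, and its definiteness was known only for squared Euclidean costs at small regularization. We determine its zero set for all compact metric measure spaces and every regularization $\eps>0$, in both the balanced and the unbalanced setting. The loss vanishes exactly when the two spaces have optimal self-plans of equal mass which are lifted from the same plan on a common equitable quotient. We deduce that, on any compact metric space and for any $\eps$, however large, a generic measure defines a space which the loss separates from all others. The loss also metrizes convergence to that space under a diameter bound. The same holds for almost every point cloud in dimension at least two. For small $\eps$, it holds for every finite space, compact Euclidean set and closed Riemannian manifold. The main tool is a rigidity theorem for arbitrary bounded symmetric kernels, which needs neither negative type nor uniqueness of optimal plans.
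\end{abstract}

\section{Introduction}

Many learning tasks call for a loss between data sets which share no ambient space. Examples include shape and graph averaging~\cite{PCS}, generative modeling across dimensions~\cite{Bunne} and the alignment of cortical surfaces~\cite{Thual}. The least one asks of such a loss is that driving it to zero recovers the target. We study when the debiased entropic Gromov-Wasserstein loss has this property.

\paragraph{Metric measure spaces.}
In this paper an mm-space $\Xx=(X,d_X,\mu)$ is a compact metric space with a nonzero finite measure of full support. When a measure does not have full support, we restrict the space to its support. We write $m(\mu)$ for the mass, $\bar\mu=\mu/m(\mu)$, and $\bar\Xx=(X,d_X,\bar\mu)$. Given $\Yy=(Y,d_Y,\nu)$, the notation $\Xx\sim\Yy$ means that some isometry from $X$ onto $Y$ sends $\mu$ to $\nu$. A plan is a positive measure $\pi$ on $X\times Y$. Its marginals are $\pi_1,\pi_2$ and its distortion is
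\[
\dis(\pi)=\int |d_X(x,x')-d_Y(y,y')|^2\dd\pi(x,y)\dd\pi(x',y').
\]
For unit masses, the minimum of $\dis^{1/2}$ over couplings of $(\mu,\nu)$ is the distance $\GW$~\cite{Memoli,Sturm}. We write $\Yy_n\to\Xx$ when $m(\nu_n)\to m(\mu)$ and $\GW(\bar\Yy_n,\bar\Xx)\to0$.

\paragraph{Entropies.}
Let $H(\alpha|\mu)=\int\log\frac{\mathrm d\alpha}{\mathrm d\mu}\dd\alpha$ if $\alpha\ll\mu$, and $H(\alpha|\mu)=+\infty$ otherwise. Set $\KL(\alpha|\mu)=H(\alpha|\mu)-m(\alpha)+m(\mu)$ and $\KL^\otimes(\alpha|\mu)=\KL(\alpha\otimes\alpha|\mu\otimes\mu)$. The mutual information of a probability plan is $I(\pi)=H(\pi|\pi_1\otimes\pi_2)$.

\paragraph{Balanced and unbalanced Sinkhorn divergences.}
In linear optimal transport, the entropic bias is removed by subtracting half of each self-transport cost. For suitable costs and every $\eps>0$, the result is nonnegative, definite, and metrizes weak convergence. This is due to Feydy et al.~\cite{Feydy} for probability measures and to S\'ejourn\'e et al.~\cite{SFVTP} for general masses. Both proofs use convex duality, which the GW problem lacks.

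\paragraph{The entropic Gromov-Wasserstein problem and its bias.}
S\'ejourn\'e, Vialard and Peyr\'e~\cite{SVP} introduced
\begin{equation}\label{eq:ugw}
\UGW_\eps(\Xx,\Yy)=\inf_{\pi}\ \dis(\pi)+\rho\KL^\otimes(\pi_1|\mu)+\rho\KL^\otimes(\pi_2|\nu)+\eps\KL^\otimes(\pi|\mu\otimes\nu).
\end{equation}
We take $\eps>0$ and $\rho\in(0,\infty]$. The value $\rho=\infty$ stands for the balanced problem of~\cite{PCS}, where all masses equal one and the marginals are imposed. The conclusion of~\cite{SVP} asks for a debiasing of~\eqref{eq:ugw}. It points to the empirical success of the balanced correction in~\cite{Bunne} and to the valid divergences obtained in the linear case.

\paragraph{Related works and contributions.}
Debiased GW was also considered in~\cite{RGK}. The closest work is that of Houry, Feydy and Vialard~\cite{HFV}, which treats the balanced problem. They prove nonnegativity for costs of conditionally negative type (their Theorem~4.2) and observe that definiteness can fail at large $\eps$. They obtain definiteness when both costs are squared Euclidean distances in finite dimension and $\eps$ is small in terms of covariance eigenvalues (their Proposition~4.3). As they point out, this criterion does not extend to infinite-dimensional feature spaces. It therefore leaves out the plain Euclidean distance on a domain, as well as geodesic distances.

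Our subject is the equality case. Theorem~\ref{thm:zero} describes the zero set of the debiased version of~\eqref{eq:ugw} for all mm-spaces and all $(\eps,\rho)$. Theorem~\ref{thm:def} gives a condition on $\Xx$ alone under which the loss separates $\Xx$ from every other space and metrizes convergence to $\Xx$. In the balanced case the condition is also necessary. Theorem~\ref{thm:examples} shows that it holds generically at every $\eps$, and on the usual geometric spaces at small $\eps$. Thus a large $\eps$ does not by itself destroy definiteness. A weak form of symmetry is needed too, namely an equitable partition, as in the theory of fractional isomorphism~\cite{RSU,GR}.

These results rest on Theorem~\ref{thm:rigid}, a rigidity statement for general kernels. A pair on which the loss vanishes minimizes it within a large class of problems, and so satisfies first-order conditions. Since optimal plans are not unique, these conditions involve a mixture of plans. We show that the \emph{geometric} mean of this mixture has a positive definite structure. The arithmetic-geometric mean inequality then collapses the mixture to one plan, and a kernel norm identifies the two quotients, as in the linear argument of~\cite{Feydy}.

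\section{Debiased Gromov-Wasserstein formulations}\label{sec:form}

This section defines the divergence and states the two main theorems.

\subsection{The debiased divergence}

\begin{definition}[Debiased UGW]
We set
\[
S(\Xx,\Yy)=\UGW_\eps(\Xx,\Yy)-\tfrac12\UGW_\eps(\Xx,\Xx)-\tfrac12\UGW_\eps(\Yy,\Yy)+\tfrac\eps2\big(m(\mu)^2-m(\nu)^2\big)^2 .
\]
\end{definition}

The last term is the mass correction of~\cite{SFVTP}, applied to $\mu\otimes\mu$ and $\nu\otimes\nu$. For $\rho=\infty$, $S$ is the Sinkhorn GW divergence of~\cite{HFV} at temperature $2\eps$.

The mass of the plan can be optimized separately from its shape. For a probability plan $\pi$, let
\begin{equation}\label{eq:J}
J(\pi)=\dis(\pi)+2(\rho+\eps)\big(H(\pi_1|\mu)+H(\pi_2|\nu)\big)+2\eps I(\pi).
\end{equation}
When $\rho=\infty$ the middle term stands for the marginal constraints. Let $J(\Xx,\Yy)=\inf J$. From now on, an \emph{optimal plan} is a probability plan minimizing $J$, and an \emph{optimal self-plan} of $\Xx$ is one for the pair $(\Xx,\Xx)$. Multiplying $\mu$ or $\nu$ by a constant does not change these plans. Put
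\[
\Delta(\Xx,\Yy)=J(\Xx,\Yy)-\tfrac12J(\Xx,\Xx)-\tfrac12J(\Yy,\Yy).
\]
For $\rho=\infty$ we have $S=\Delta$, and we set $M_\Xx=1$.

\begin{lemma}\label{lem:mass}
Let $\rho<\infty$ and $\omega=2\rho+\eps$. The minimizers of~\eqref{eq:ugw} are the optimal plans multiplied by $e^{-J(\Xx,\Yy)/(2\omega)}$. With $M_\Xx=e^{-J(\Xx,\Xx)/(2\omega)}$, one has
\begin{equation}\label{eq:S}
S(\Xx,\Yy)=\tfrac\omega2(M_\Xx-M_\Yy)^2+\omega M_\Xx M_\Yy\big(1-e^{-\Delta(\Xx,\Yy)/\omega}\big).
\end{equation}
\end{lemma}

\begin{proof}
For a probability $\alpha$ we have $\KL^\otimes(t\alpha|\mu)=t^2(2H(\alpha|\mu)+\log t^2-1)+m(\mu)^2$. For a probability plan, $H(\pi|\mu\otimes\nu)=I(\pi)+H(\pi_1|\mu)+H(\pi_2|\nu)$. Hence the objective of~\eqref{eq:ugw} at $t\pi$ is
\[
t^2J(\pi)+\omega t^2(\log t^2-1)+\rho m(\mu)^2+\rho m(\nu)^2+\eps m(\mu)^2m(\nu)^2 .
\]
It is minimal at $t^2=e^{-J(\pi)/\omega}$, where the first two terms add up to $-\omega t^2$. The other terms cancel in $S$.
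\end{proof}

The next statement is proved in Appendix~\ref{app:back}.

\begin{proposition}[Optimal plans]\label{prop:reg}
Let $\Xx,\Yy$ have diameter at most $D$. Optimal plans exist. The marginals $(\alpha,\beta)$ of any of them satisfy $\alpha\ge e^{-D^2/\eps}\bar\mu$ and $\beta\ge e^{-D^2/\eps}\bar\nu$. The plan has a continuous density $p$ with respect to $\alpha\otimes\beta$, and $|\log p|\le 12D^2/\eps$. Moreover $J$ and $S$ are continuous on pairs of spaces of diameter at most $D$.
\end{proposition}

\subsection{The zero set}

\subsubsection{Background on equitable maps}

Let $\alpha$ be a probability of full support on $X$. A continuous surjection $F$ from $X$ onto a compact metrizable space $Z$ is \emph{equitable} for $\alpha$ if, for every $h\in C(Z)$, the function
\[
x\mapsto\int d_X(x,x')\,h(F(x'))\dd\alpha(x')
\]
is constant on the fibres of $F$. By density, the same then holds for $h\in L^1(F_\sharp\alpha)$. On a finite space, this says that the mean distance from a point to a block depends only on the block of that point. The orbits of a group of measure-preserving isometries are one example. These are the equitable partitions of graph theory~\cite{RSU}, whose measurable version is studied in~\cite{GR}.

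The \emph{quotient} is $(Z,\eta,\bar d)$, where $\eta=F_\sharp\alpha$ and the mean distance $\bar d\in L^\infty(\eta\otimes\eta)$ is defined by $(F\times F)_\sharp(d_X\,\alpha\otimes\alpha)=\bar d\,\eta\otimes\eta$. It need not be a distance.

\subsubsection{Definitions and properties}

A symmetric kernel $\kappa$ is \emph{strictly positive definite} if $\int\kappa\dd\sigma\dd\sigma>0$ for every finite signed measure $\sigma\ne0$. We abbreviate $(x,y)\mapsto\kappa(F(x),G(y))$ by $\kappa(F,G)$.

\begin{definition}[Core]
A \emph{core} of $\Xx$ is a quadruple $(Z,\eta,\bar d,\kappa)$ with the following properties. The triple $(Z,\eta,\bar d)$ is the quotient of $X$ by a map $F$ which is equitable for some $\alpha$. The kernel $\kappa$ on $Z$ is continuous, positive and strictly positive definite, and $\int\kappa(z,\cdot)\dd\eta=1$ for all $z$. Finally, $\kappa(F,F)\,\alpha\otimes\alpha$ is an optimal self-plan of $\Xx$.
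\end{definition}

Cores depend on $(\eps,\rho)$. When $\rho=\infty$, necessarily $\alpha=\mu$.

\begin{theorem}[Zero set]\label{thm:zero}
For all $\eps>0$, $\rho\in(0,\infty]$ and all mm-spaces, $S(\Xx,\Yy)\ge0$. Equality holds if and only if $M_\Xx=M_\Yy$ and the two spaces have a common core. In that case every optimal plan between them equals $\kappa(F,G)\,\alpha\otimes\beta$ for some common core, realized by $(F,\alpha)$ on $X$ and by $(G,\beta)$ on $Y$.
\end{theorem}

Taking $\Yy=\Xx$ shows that cores exist. For $\rho=\infty$, the theorem shows that if $S(\Xx,\Yy)=0$ at a single $\eps$, then $d_X$ and $d_Y$ are fractionally isomorphic in the sense of~\cite{GR}.

\begin{definition}[Resolved space]
The space $\Xx$ is \emph{resolved} at $(\eps,\rho)$ if the continuous density $p$ of each optimal self-plan satisfies $p(x,\cdot)\ne p(x',\cdot)$ whenever $x\ne x'$.
\end{definition}

For a finite space, this means that no optimal self-plan has two proportional rows. By Theorem~\ref{thm:zero} we have $p=\kappa(F,G)$, and strict positive definiteness gives $\kappa(z,\cdot)\neq\kappa(z',\cdot)$ for $z\ne z'$. So $\Xx$ is resolved exactly when every map $F$ realizing a core of $\Xx$ is injective.

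\begin{theorem}[Definiteness and convergence]\label{thm:def}
Let $\Xx$ be resolved at $(\eps,\rho)$.
\begin{enumerate}
\item[(i)] For every mm-space $\Yy$, $S(\Xx,\Yy)=0$ if and only if $\Yy\sim\Xx$.
\item[(ii)] For every sequence $\Yy_n$ with bounded diameters, $S(\Xx,\Yy_n)\to0$ if and only if $\Yy_n\to\Xx$.
\end{enumerate}
Conversely, if $\rho=\infty$ and $\Xx$ is not resolved, then $S(\Xx,\Yy)=0$ for some $\Yy\not\sim\Xx$.
\end{theorem}

The proof is in Appendix~\ref{app:def}. In (ii) there is no bound on the dimension, cardinality or mass of $\Yy_n$, so precompactness of the sequence is part of the conclusion.

\section{Rigidity}\label{sec:rigid}

We first prove a result for general kernels with fixed marginals, and then apply it to~\eqref{eq:ugw}.

\subsection{The equality case for general kernels}

A \emph{network} $\A=(X,\alpha,a)$ is a standard Borel probability space with a bounded symmetric measurable function $a:X^2\to\RR$. Given a second network $\B=(Y,\beta,b)$ and a coupling $\pi$ of $(\alpha,\beta)$, set
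\[
\ip ab_\pi=\int a(x,x')b(y,y')\dd\pi(x,y)\dd\pi(x',y'),\qquad \Psi(\pi)=\ip ab_\pi-\eps I(\pi),
\]
\[
\Phi(\A,\B)=\sup_\pi\Psi(\pi),\qquad \Dd(\A,\B)=\Phi(\A,\A)+\Phi(\B,\B)-2\Phi(\A,\B).
\]
We also use networks carrying bounded \emph{features} $f:X\to\RR^k$ and $g:Y\to\RR^k$. In that case $\int\ip{f(x)}{g(y)}\dd\pi$ is added to $\Psi$. Features are absent unless mentioned.

\begin{proposition}\label{prop:pos}
$\Dd(\A,\B)\ge0$ for all networks, with or without features.
\end{proposition}

Without features and for costs of conditionally negative type, this is~\cite[Theorem~4.2]{HFV}. We need the general form as a tool, and prove it in Appendix~\ref{app:var}.

We identify a coupling with its density $p$ with respect to $\alpha\otimes\beta$, and write $P:L^2(\beta)\to L^2(\alpha)$ for the integral operator with kernel $p$. Let $a_x=a(x,\cdot)$, $b_y=b(y,\cdot)$ and $(u\oplus v)(x,y)=u(x)+v(y)$. Define
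\[
c_p(x,y)=\tfrac2\eps\ip{a_x}{Pb_y},\qquad w_p=c_p-\log p .
\]
Let $\Oo(\A,\B)$ be the set of maximizers of $\Psi$. A \emph{direction} $\xi=(\tau,\varphi,\chi,f,g)$ consists of a real number $\tau$, bounded functions $\varphi$ on $X$ and $\chi$ on $Y$ with zero mean, and features $f,g$. For small $t\geq0$ it defines networks with features
\[
\A_t=\big(X,(1+t\varphi)\alpha,\sqrt{1+t\tau}\,a,\sqrt t f\big),\qquad \B_t=\big(Y,(1+t\chi)\beta,\sqrt{1+t\tau}\,b,\sqrt t g\big).
\]
The following envelope formula, in the manner of Danskin~\cite{Danskin}, is also proved in Appendix~\ref{app:var}.

\begin{lemma}[First variation]\label{lem:var}
The set $\Oo(\A,\B)$ is nonempty and compact in $L^2$. On it, $\log p$ is uniformly bounded and $w_p$ has the form $u\oplus v$ with $u,v$ bounded. As $t\downarrow0$,
\[
\Phi(\A_t,\B_t)=\Phi(\A,\B)+t\max_{p\in\Oo(\A,\B)}\ell^{\A\B}_\xi(p)+o(t),
\]
where
\[
\ell^{\A\B}_\xi(p)=\tau\ip ab_p+\int\ip fg\,p\dd\alpha\dd\beta+\eps\int w_p\,(\varphi\oplus\chi)\dd\alpha\dd\beta .
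\]
\end{lemma}

\begin{theorem}[Rigidity]\label{thm:rigid}
Assume $\Dd(\A,\B)=0$ and let $p\in\Oo(\A,\B)$. There are a separable Hilbert space $\HH$, maps $F:X\to\HH$ and $G:Y\to\HH$, and a continuous $U:\HH\to\RR$ with the following properties. The vectors $F(x)$ and $G(y)$ are bounded linear functions of $a_x\in L^2(\alpha)$ and $b_y\in L^2(\beta)$. With $\kappa(z,z')=e^{\ip z{z'}-U(z)-U(z')}$:
\begin{enumerate}
\item[(i)] $F_\sharp\alpha=G_\sharp\beta=:\eta$, and $\int\kappa(z,\cdot)\dd\eta=1$ for all $z$;
\item[(ii)] $p=\kappa(F,G)$, $\ \kappa(F,F)\in\Oo(\A,\A)$ and $\kappa(G,G)\in\Oo(\B,\B)$;
\item[(iii)] for each $h\in L^2(\eta)$ there is a function $Th$ on $\HH$ such that, for all $x$ and $y$,
\[
\ip{a_x}{h\circ F}=Th(F(x)),\qquad \ip{b_y}{h\circ G}=Th(G(y)).
\]
Moreover $(F\times F)_\sharp(a\,\alpha\otimes\alpha)=(G\times G)_\sharp(b\,\beta\otimes\beta)$.
\end{enumerate}
\end{theorem}

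The proof uses a classical identity. For a finite signed measure $\sigma$ of bounded support in $\HH$,
\begin{equation}\label{eq:exp}
\int e^{\ip z{z'}}\dd\sigma(z)\dd\sigma(z')=\sum_{j\ge0}\frac1{j!}\Big\|\int z^{\otimes j}\dd\sigma(z)\Big\|^2\ge0 .
\end{equation}
If this quantity is zero, all moments of $\sigma$ vanish. So does its Fourier transform, and $\sigma=0$.

\begin{proof}
\emph{Step 1: a mixture of self-plans.} On the compact set $\Omega=\Oo(\A,\A)\times\Oo(\B,\B)$, consider the continuous functions
\[
L_\xi(q,r)=\ell_\xi^{\A\A}(q)+\ell_\xi^{\B\B}(r)-2\ell_\xi^{\A\B}(p).
\]
Here $\ell^{\A\A}_\xi$ uses the direction $(\tau,\varphi,\varphi,f,f)$ and $\ell^{\B\B}_\xi$ uses $(\tau,\chi,\chi,g,g)$. Proposition~\ref{prop:pos} and Lemma~\ref{lem:var} give
\[
0\le\Dd(\A_t,\B_t)\le t\max_\Omega L_\xi+o(t),
\]
so $\max_\Omega L_\xi\ge0$. The functions $L_\xi$ form a convex cone. Indeed, to add two of them one adds the triples $(\tau,\varphi,\chi)$ and concatenates the features. This cone does not meet the open cone of strictly negative functions in $C(\Omega)$. By the Hahn-Banach and Riesz theorems, there is a probability $\lambda$ on $\Omega$ such that
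\begin{equation}\label{eq:lambda}
\int L_\xi\dd\lambda\ge0\quad\text{for every direction }\xi .
\end{equation}
Transposing $q$ or $r$ preserves $\Omega$ and each $L_\xi$, so we may take $\lambda$ invariant under both operations. In the rest of this proof, a bar denotes the $\lambda$-average in $L^2$. The densities $\bar q,\bar r$ are symmetric, and $\bar Q,\bar R$ are their operators.

\emph{Step 2: varying the features.} Apply~\eqref{eq:lambda} to $\xi=(0,0,0,f,-g)$ with scalar $f,g$. This gives
\begin{equation}\label{eq:form}
\|(f,g)\|^2:=\ip f{\bar Qf}+\ip g{\bar Rg}+2\ip f{Pg}\ge0,
\end{equation}
first for bounded functions and then on all of $L^2(\alpha)\oplus L^2(\beta)$. Let $\HH$ be the Hilbert space obtained from this seminorm by quotient and completion. Set
\[
F(x)=\sqrt{2/\eps}\,(a_x,0),\qquad G(y)=\sqrt{2/\eps}\,(0,b_y).
\]
Then $c_p=\ip FG$. Since $c_q$ is linear in $q$, we also have $\overline{c_q}=\ip FF$ and $\overline{c_r}=\ip GG$.

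\emph{Step 3: varying the measures and the scale.} Write $w_p=u\oplus v$. Functions of the form $u'\oplus v'$ make up a closed subspace of $L^2$, and $\overline{w_q},\overline{w_r}$ are symmetric. Hence $\overline{w_q}=u_0\oplus u_0$ and $\overline{w_r}=v_0\oplus v_0$ for some $u_0,v_0$. The directions $(0,\pm\varphi,0,0,0)$ give $\int(u_0-u)\varphi\dd\alpha=0$ for all bounded $\varphi$ of zero mean. So $u_0-u$ is constant, and likewise $v_0-v$.

Because $w_p=u\oplus v$, its integral is the same under every coupling. Therefore
\[
\eps\int w_p\dd\alpha\dd\beta=\eps\int w_p\,p\dd\alpha\dd\beta=2\ip ab_p-\eps I(p)=\Phi(\A,\B)+\ip ab_p .
\]
The same identity holds for each $q$ and each $r$. Averaging yields
\[
2\eps\Big(\int(u_0-u)\dd\alpha+\int(v_0-v)\dd\beta\Big)=\Dd(\A,\B)+\int L_{(1,0,0,0,0)}\dd\lambda=0,
\]
where we used~\eqref{eq:lambda} with $\tau=\pm1$. The two constants are thus opposite. After moving a constant from $v$ to $u$, we have $u_0=u$ and $v_0=v$.

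\emph{Step 4: geometric means.} Let $\hat q=\exp(\overline{\log q})$ and $\hat r=\exp(\overline{\log r})$. By Steps 2 and 3,
\[
\hat q=e^{\ip FF-u\oplus u},\qquad p=e^{\ip FG-u\oplus v},\qquad \hat r=e^{\ip GG-v\oplus v}.
\]
For $\sigma=F_\sharp(e^{-u}\alpha)-G_\sharp(e^{-v}\beta)$, inequality~\eqref{eq:exp} becomes
\begin{equation}\label{eq:key}
0\le\int e^{\ip z{z'}}\dd\sigma\dd\sigma=\int\hat q\dd\alpha\dd\alpha+\int\hat r\dd\beta\dd\beta-2 .
\end{equation}
Let $C$ bound all $q\in\Oo(\A,\A)$. Averaging the inequality $\log q\le\log\bar q+(q-\bar q)/\bar q-(q-\bar q)^2/(2C^2)$ gives
\[
\hat q\le\bar q\,\exp\Big(-\overline{(q-\bar q)^2}/(2C^2)\Big).
\]
Thus $\int\hat q\le\int\bar q=1$, and equality forces $q=\bar q=\hat q$ for $\lambda$-almost every $q$. The same holds for $r$. Comparing with~\eqref{eq:key}, we find that $\lambda$ is the Dirac mass at $(\hat q,\hat r)$, which therefore lies in $\Omega$, and that $\sigma=0$.

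Let $\sigma_0=F_\sharp(e^{-u}\alpha)=G_\sharp(e^{-v}\beta)$ and $U(z)=\log\int e^{\ip z{z'}}\dd\sigma_0(z')$. The marginal constraints on $p$ read $u=U\circ F$ and $v=U\circ G$ almost everywhere. Hence $F_\sharp\alpha=e^U\sigma_0=G_\sharp\beta$. This proves (i) and (ii).

\emph{Step 5: equitability.} Let $K$ be the operator with kernel $\kappa$ on $L^2(\eta)$. By~\eqref{eq:exp}, $\ip h{Kh}>0$ for $h\ne0$. Let $E:L^2(\alpha)\to L^2(\eta)$ and $E':L^2(\beta)\to L^2(\eta)$ be the adjoints of $h\mapsto h\circ F$ and $h\mapsto h\circ G$. By Step 4, $\bar Q=E^*KE$, $\bar R=E'^*KE'$ and $P=E^*KE'$. So~\eqref{eq:form} becomes
\[
\|(f,g)\|^2=\ip{Ef+E'g}{K(Ef+E'g)} .
\]
If $F(x)=G(y)$, then $(a_x,-b_y)$ has zero seminorm, whence $Ea_x=E'b_y$. In the same way, $F(x)=F(x')$ implies $Ea_x=Ea_{x'}$, and $G(y)=G(y')$ implies $E'b_y=E'b_{y'}$. This defines $Th$.

Finally, by (i) there is a coupling of $(\alpha,\beta)$ under which $F(x)=G(y)$ almost surely. For bounded $h,h'$, integrate the identity $h'(F(x))\ip{a_x}{h\circ F}=h'(G(y))\ip{b_y}{h\circ G}$ against it. This gives the last assertion.
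\end{proof}

\subsection{Application to the unbalanced problem}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Write $X_\alpha$ for the network $(X,\alpha,d_X)$, and let
\[
V_\Xx(\alpha)=\int d_X^2\dd\alpha\dd\alpha+2(\rho+\eps)H(\alpha|\mu),
\]
with the same convention as in~\eqref{eq:J} when $\rho=\infty$. Expanding the square in the distortion, a plan with marginals $(\alpha,\beta)$ satisfies
\begin{equation}\label{eq:split}
J(\pi)=V_\Xx(\alpha)+V_\Yy(\beta)-2\Psi(\pi).
\end{equation}
In particular, the excess
\[
e_\Xx(\alpha)=V_\Xx(\alpha)-\Phi(X_\alpha,X_\alpha)-\tfrac12J(\Xx,\Xx)
\]
is nonnegative. It vanishes exactly when the elements of $\Oo(X_\alpha,X_\alpha)$ are optimal self-plans. An optimal plan $\pi$ between $\Xx$ and $\Yy$ maximizes $\Psi$ among the couplings of its own marginals $(\alpha,\beta)$, so
\begin{equation}\label{eq:three}
\Delta(\Xx,\Yy)=e_\Xx(\alpha)+e_\Yy(\beta)+\Dd(X_\alpha,Y_\beta).
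\end{equation}
All three terms are nonnegative. By Lemma~\ref{lem:mass}, $S\ge0$, with equality exactly when $M_\Xx=M_\Yy$ and $\Delta=0$.

Suppose $\Delta=0$ and apply Theorem~\ref{thm:rigid} to $\pi$. The maps $F,G$ are continuous, and $\alpha,\beta$ have full support by Proposition~\ref{prop:reg}. Hence $F(X)=G(Y)=\spt\eta=:Z$. By (iii), both maps are equitable and they give the same quotient. By~\eqref{eq:exp}, $\kappa$ is strictly positive definite on $Z$. Since both excesses vanish, (ii) shows that we have a common core and that $\pi$ has the stated form.

Conversely, take a common core. The plan $\kappa(F,G)\,\alpha\otimes\beta$ has marginals $(\alpha,\beta)$. The three densities $\kappa(F,G)$, $\kappa(F,F)$ and $\kappa(G,G)$ give the same value to $\Psi$, namely $\ip{\bar d}{\bar d}_\kappa-\eps I(\kappa)$. By~\eqref{eq:split}, $\Delta\le0$.
\end{proof}

\section{Examples}\label{sec:ex}

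It remains to decide which spaces are resolved. The next theorem is proved in Appendix~\ref{app:ex}.

\begin{theorem}[Resolved spaces]\label{thm:examples}
Let $\rho\in(0,\infty]$.
\begin{enumerate}
\item[(i)] Fix any $\eps>0$ and any compact metric space $(X,d_X)$. Then $(X,d_X,\mu)$ is resolved for all $\mu$ in a dense $G_\delta$ set of probability measures, for the weak topology. If $X$ is finite, it is resolved for Lebesgue-almost every $\mu$.
\item[(ii)] Fix any $\eps>0$, integers $n\ge3$ and $k\ge2$, and positive weights $\mu_1,\dots,\mu_n$. For almost every $(x_1,\dots,x_n)\in(\RR^k)^n$, the Euclidean point cloud $\sum_i\mu_i\delta_{x_i}$ is resolved.
\item[(iii)] Let $X$ be a finite metric space, a compact subset of $\RR^k$ with the Euclidean distance, or a closed connected Riemannian manifold with its geodesic distance. For every $\mu$ of full support there is $\eps_0(\Xx,\rho)>0$ such that $\Xx$ is resolved for all $\eps<\eps_0$.
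\item[(iv)] Let $\rho=\infty$. Then $\Xx$ is resolved for all $\eps>0$ if and only if every map equitable for $\mu$ is injective. If there is a non-injective one whose fibres have diameter at most $\delta$, then $\Xx$ is not resolved for $\eps>8\delta\diam X$.
\end{enumerate}
\end{theorem}

The following illustrations concern the balanced case.

\paragraph{Breaking a symmetry.}
Take two points at distance $1$ and an equilateral triangle of side $3/4$, both with uniform weights. For $\eps>8$, the proof of (iv) shows that each has a one-point core with $\bar d=1/2$. So $S$ vanishes on this pair. Now give the two points unequal weights. The eccentricity $x\mapsto\int d_X(x,\cdot)\dd\mu$ becomes injective, and hence so does every equitable map. The new space is separated from all other mm-spaces at every $\eps$.

\paragraph{A space which is never resolved.}
Equip $\{0,1\}^{\mathbb N}$ with the distance $\sum_{i\ge1}2^{-i}|x_i-x_i'|$ and the uniform measure. The projection on the first $N$ coordinates is equitable, with fibres of diameter $2^{-N}$. By (iv) and Theorem~\ref{thm:def}, definiteness fails at this space for every $\eps>0$. Thus (iii) does not extend to all compact spaces.

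\paragraph{Other costs.}
Theorem~\ref{thm:rigid} also applies to the costs considered in~\cite{HFV}, such as squared distances. Let $a,b\ge0$ be continuous symmetric costs which vanish exactly on the diagonal, on compact metrizable spaces with fully supported probabilities. If $\Dd(\A,\B)=0$ for some $\eps$, and every map equitable for the cost $a$ is injective, then $\A$ and $\B$ are isomorphic.

Indeed, $F$ is then a homeomorphism onto $G(Y)$. Fix $x$, and let $h_n$ be probability densities for $\eta$ whose supports shrink to $F(x)$. Let $\sigma$ be a weak limit point of $(h_n\circ G)\beta$. By Theorem~\ref{thm:rigid}(iii), every $y$ with $G(y)=F(x)$ satisfies $\int b(y,\cdot)\dd\sigma=a(x,x)=0$, so $\sigma=\delta_y$. Hence $G$ is injective, and $F^{-1}\circ G$ carries $(\beta,b)$ to $(\alpha,a)$.

\section{Conclusion and perspectives}

We have described when the debiased entropic GW loss vanishes, with or without mass constraints. At a generic target it is definite and metrizes convergence, whatever the chosen regularization, and every failure of definiteness comes from an equitable quotient.

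These results are qualitative and concern global minima of~\eqref{eq:ugw}. They give no rate in Theorem~\ref{thm:def}(ii), and $S$ may be numerically very small on distinct spaces when $\eps$ is large. A quantitative form of Theorem~\ref{thm:rigid} would be a natural next step. We also leave open whether the converse in Theorem~\ref{thm:def} holds for $\rho<\infty$.

\appendix

\section{Background on the entropic problem}\label{app:back}

\subsection{Fixed marginals}

We use the standard solution of the linear problem~\cite{CL,DG}. For a bounded measurable $c$, the unique maximizer of $\int c\dd\pi-I(\pi)$ among couplings of $(\alpha,\beta)$ has density $p=e^{c-u\oplus v}$, where $u,v$ are bounded and
\begin{equation}\label{eq:schr}
u(x)=\log\int e^{c(x,y)-v(y)}\dd\beta(y),\qquad v(y)=\log\int e^{c(x,y)-u(x)}\dd\alpha(x).
\end{equation}
Each of $c,u,v$ has oscillation at most $2\|c\|_\infty$. Since $\int p=1$, it follows that $|\log p|\le6\|c\|_\infty$.

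\begin{lemma}\label{lem:gibbs}
For networks with features, $\Psi$ has a maximizer. Every maximizer $p$ solves the linear problem with $c=c_p+\ip fg/\eps$.
\end{lemma}

\begin{proof}
For every coupling, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:L2}
|\ip ab_\pi-\ip{a'}b_\pi|\le\|a-a'\|_{L^2}\|b\|_{L^2}.
\end{equation}
For step kernels, $\ip ab_\pi$ is a polynomial in the masses of finitely many rectangles. By~\eqref{eq:L2}, the map $p\mapsto\ip ab_p$ is therefore weakly $L^1$-continuous on couplings for all kernels. Sublevel sets of $I$ are weakly compact by the Dunford-Pettis theorem, so a maximizer $p$ exists.

Let $p'$ be another coupling with $I(p')<\infty$. By convexity of $I$,
\[
0\ge\Psi\big(p+t(p'-p)\big)-\Psi(p)\ge t\eps\Big(\int c\,(p'-p)\dd\alpha\dd\beta-I(p')+I(p)\Big)+O(t^2).
\]
Divide by $t$ and let $t\downarrow0$.
\end{proof}

We record three properties of $\Phi$ on kernels bounded by $D$.

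First, $\Phi$ is unchanged when a network is pulled back by a measure-preserving map. Indeed, pulling back a density preserves $\Psi$, and pushing a coupling forward does not increase $I$.

Second, $\Phi$ is $D$-Lipschitz in each argument for $\GW$. This follows from~\eqref{eq:L2} after pulling two spaces back to a coupling between them.

Third, let $\|e\|_\square=\sup_{0\le h,h'\le1}|\int e\,(h\otimes h')\dd\beta\dd\beta|$ be the cut norm. For kernels $b,b'$ on the same space,
\begin{equation}\label{eq:cut}
|\Phi(\A,\B)-\Phi(\A,\B')|\le De^{24D^2/\eps}\|b-b'\|_\square .
\end{equation}
To see this, take a maximizer $p$ of either problem, so that $p\le e^{12D^2/\eps}$. In $\ip a{b-b'}_p$, integrate first in $(y,y')$ against $p(x,y)p(x',y')$.

\subsection{Proof of Proposition~\ref{prop:reg}}

For $\rho<\infty$ we have
\begin{equation}\label{eq:scale}
J(\Xx,\Yy)=J(\bar\Xx,\bar\Yy)-2(\rho+\eps)\log\big(m(\mu)m(\nu)\big),
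\end{equation}
so we may assume unit masses. Then every term of $J$ is nonnegative, and the product plan gives $J(\Xx,\Yy)\le D^2$. The functional $J$ is weakly lower semicontinuous, jointly in $(\pi,\mu,\nu)$. Hence an optimal plan $\pi$ exists. It maximizes $\Psi$ given its marginals. Lemma~\ref{lem:gibbs} and~\eqref{eq:schr}, with $c_p$ continuous and $\|c_p\|_\infty\le2D^2/\eps$, give the claims on $p$.

\emph{Marginals.} Let $\rho<\infty$ and $g=\mathrm d\beta/\mathrm d\nu$. Suppose $\nu(g<s)>0$, and let $\beta'$ be $\nu$ conditioned on $\{g<s\}$. The plan $\pi_t=(1-t)\pi+t\,\alpha\otimes\beta'$ has marginals $\alpha$ and $\beta_t=(1-t)\beta+t\beta'$. Joint convexity of $H$ gives $I(\pi_t)\le I(\pi)$. Also $\dis(\pi_t)\le\dis(\pi)+2tD^2$. By optimality,
\[
\frac{H(\beta_t|\nu)-H(\beta|\nu)}t\ge-\frac{D^2}{\rho+\eps}.
\]
As $t\downarrow0$, the left side decreases to $\int\log g\dd\beta'-H(\beta|\nu)\le\log s$, by monotone convergence. So $g\ge e^{-D^2/\eps}$ almost everywhere. The argument for $\alpha$ is the same.

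\emph{Continuity.} Let $\Yy'$ have unit mass and diameter at most $D$, and let $\gamma$ couple $\nu$ and $\nu'$. Compose $\pi$ with the Markov kernel $\gamma(\mathrm dy'|y)$ to get a plan $\pi'$ on $X\times Y'$. By data processing, no entropy term of $J$ increases. The pair $(y,y')$ has law $\gamma'=\frac{\mathrm d\beta}{\mathrm d\nu}\gamma$, and $H(\gamma'|\gamma)=H(\beta|\nu)\le D^2/(2\eps)$. The entropy inequality gives, for all $s>0$,
\[
\dis(\pi')-\dis(\pi)\le2D\int|d_Y-d_{Y'}|\dd\gamma'\dd\gamma'\le\frac{2D}s\Big(\frac{D^2}\eps+\log\int e^{s|d_Y-d_{Y'}|}\dd\gamma\dd\gamma\Big).
\]
For fixed $s$, the logarithm tends to $0$ uniformly as $\dis(\gamma)\to0$. So $J$ has a modulus of continuity in each argument which depends only on $(D,\eps)$. The continuity of $S$ follows from Lemma~\ref{lem:mass}. \qed

\section{Nonnegativity and first variation}\label{app:var}

\subsection{Proof of Proposition~\ref{prop:pos}}

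We combine two known ideas. Averaging over a group preserves positive definiteness~\cite{HB}. Functionals such as $\Psi$ arise as exponential rates in second moment computations~\cite{AN,BMNN}.

By~\eqref{eq:L2} and its analogue for features, we may assume that the kernels and features are step functions on finite partitions. By invariance under pull-back, we may take $X,Y$ finite. The value $\Phi$ is then continuous in the weights, so we may take these rational.

Let $n=N!$ with $N$ large. Choose lists $(x_i)_{i\le n}$ and $(y_i)_{i\le n}$ with empirical measures $\alpha$ and $\beta$. A permutation $s$ defines the coupling $\pi_s=\frac1n\sum_i\delta_{(x_i,y_{s(i)})}$. If $\pi$ is a coupling and $n\pi$ has integer entries, the proportion of permutations with $\pi_s=\pi$ is
\[
\frac{\prod_x(n\alpha_x)!\,\prod_y(n\beta_y)!}{n!\,\prod_{x,y}(n\pi_{xy})!}=e^{-nI(\pi)+O(\log n)} .
\]
There are polynomially many such $\pi$, and they become dense among couplings. Consider the vector
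\[
v_\A=\Big(\big(a(x_i,x_j)/\sqrt{n\eps}\big)_{i,j},\ \big(f(x_i)/\sqrt\eps\big)_i\Big),
\]
and define $v_\B$ in the same way. Relabeling the indices by $s$ is an orthogonal map $v\mapsto v^s$, and
\[
\ip{v_\A}{v_\B^s}=\frac n\eps\Big(\ip ab_{\pi_s}+\int\ip fg\dd\pi_s\Big).
\]
Hence the quantity
\[
Z_n(\A,\B)=\frac1{n!}\sum_se^{\ip{v_\A}{v_\B^s}}=\frac1{(n!)^2}\sum_{s,s'}e^{\ip{v_\A^{s'}}{v_\B^s}}
\]
satisfies $\frac\eps n\log Z_n(\A,\B)\to\Phi(\A,\B)$. By~\eqref{eq:exp} and the Cauchy-Schwarz inequality, $Z_n(\A,\B)^2\le Z_n(\A,\A)Z_n(\B,\B)$. Take logarithms and let $N\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

Existence, the bound on $\log p$ and the form of $w_p$ follow from Lemma~\ref{lem:gibbs}. Let $\Kk$ be the set of couplings of $(\alpha,\beta)$ with $1/C\le p\le C$, and put $\psi=\varphi\oplus\chi$. For $p\in\Kk$ and small $t$, the measure $(p+t\psi)\,\alpha\otimes\beta$ couples $(1+t\varphi)\alpha$ and $(1+t\chi)\beta$. The bounds from Lemma~\ref{lem:gibbs} are uniform for small $t$. So, with $C$ large enough, every maximizer for $(\A_t,\B_t)$ has this form.

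The mutual information of this coupling is
\[
\int(p+t\psi)\log(p+t\psi)\dd\alpha\dd\beta-H\big((1+t\varphi)\alpha\,|\,\alpha\big)-H\big((1+t\chi)\beta\,|\,\beta\big).
\]
The last two terms are $O(t^2)$, and $\int\psi\dd\alpha\dd\beta=0$. A Taylor expansion, uniform on $\Kk$, gives
\begin{equation}\label{eq:taylor}
\Phi(\A_t,\B_t)=\sup_{p\in\Kk}\big(\Psi(p)+t\,\ell_\xi^{\A\B}(p)\big)+O(t^2).
\end{equation}
The function $\ell^{\A\B}_\xi$ is bounded and $L^2$-continuous on $\Kk$.

Let $p_n\in\Kk$ satisfy $\Psi(p_n)\to\Phi(\A,\B)$, and extract a weak limit $p\in\Kk$. The term $\ip ab_{p_n}$ converges to $\ip ab_p$, and $I$ is lower semicontinuous. Hence $p\in\Oo(\A,\B)$ and $I(p_n)\to I(p)$. By strong convexity,
\[
I(p_n)\ge I(p)+\int(1+\log p)(p_n-p)\dd\alpha\dd\beta+\frac1{2C}\|p_n-p\|_{L^2}^2,
\]
so $p_n\to p$ in $L^2$. In particular $\Oo(\A,\B)$ is compact.

The lower bound in the expansion follows by testing~\eqref{eq:taylor} on $\Oo(\A,\B)$. For the upper bound, let $p_t$ attain the supremum in~\eqref{eq:taylor} up to $t^2$. Then $\Psi(p_t)\to\Phi(\A,\B)$ and $\Phi(\A_t,\B_t)\le\Phi(\A,\B)+t\,\ell^{\A\B}_\xi(p_t)+O(t^2)$. Every sequence $t\downarrow0$ has a subsequence along which $p_t$ converges in $L^2$ to an element of $\Oo(\A,\B)$. This gives the upper bound. \qed

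\section{Definiteness and metric properties}\label{app:def}

\subsection{Preliminary result}

The triangle inequality prevents a distance from oscillating around block averages which are small on the diagonal. Averaging arguments of this kind appear in~\cite{VZP}.

\begin{lemma}\label{lem:osc}
Let $G$ be a random variable of law $\alpha$ in a compact metric space $X$, defined on $(W,\mathbb P)$. Let $b_n$ be bounded measurable pseudo-distances on $W$ such that, for all Borel sets $C,C'\subset X$,
\[
\int_{G^{-1}(C)\times G^{-1}(C')}b_n\dd\mathbb P\dd\mathbb P\to\int_{C\times C'}d_X\dd\alpha\dd\alpha .
\]
Then $b_n\to b_\infty:=d_X(G,G)$ in $L^1$.
\end{lemma}

\begin{proof}
Partition $X$ into finitely many Borel sets of diameter at most $\delta$, and let $W_i$ be their preimages of positive probability. Let $\mathbb E$ denote averaging over the blocks $W_i\times W_j$. A pseudo-distance $e$ satisfies $|e(s,t)-e(s',t')|\le e(s,s')+e(t,t')$. Averaging $s'$ over the cell of $s$ and $t'$ over the cell of $t$ gives
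\[
\|e-\mathbb Ee\|_{L^1}\le2\sum_i\frac1{\mathbb P(W_i)}\int_{W_i\times W_i}e\dd\mathbb P\dd\mathbb P .
\]
For $e=b_\infty$ the right side is at most $2\delta$. For $e=b_n$ it converges to its value at $b_\infty$. Also $\mathbb Eb_n\to\mathbb Eb_\infty$. Hence $\limsup\|b_n-b_\infty\|_{L^1}\le4\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:def}}

\emph{Definiteness.} Clearly $\Yy\sim\Xx$ implies $S=0$. Suppose $S(\Xx,\Yy)=0$ and take a common core. The map $F$ is a homeomorphism, so we identify $(Z,\eta,\bar d)$ with $(X,\alpha,d_X)$. Lemma~\ref{lem:osc}, applied to the constant sequence $d_Y$ on $(Y,\beta)$, gives $d_Y=d_X(G,G)$ almost everywhere. By continuity and full support, $G$ is an isometry onto $X$, and it sends $\beta$ to $\alpha$. This settles the case $\rho=\infty$.

For $\rho<\infty$, identify $Y$ with $X$. The measures $\alpha,\mu,\nu$ are equivalent by Proposition~\ref{prop:reg}. The plan $\pi=\kappa\,\alpha\otimes\alpha$ is an optimal self-plan for both $\mu$ and $\nu$, with the same value because $M_\Xx=M_\Yy$. Let $\varphi$ be bounded with zero $\alpha$-mean. Along $\pi+t(\varphi\oplus\varphi)\,\alpha\otimes\alpha$, both functionals $J$ are differentiable and minimal at $t=0$. Their difference is
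\[
4(\rho+\eps)\int(1+t\varphi)\log\frac{\mathrm d\nu}{\mathrm d\mu}\dd\alpha .
\]
Its value and its derivative vanish at $t=0$ for every such $\varphi$. Therefore $\nu=\mu$.

\emph{Convergence.} One implication is the continuity in Proposition~\ref{prop:reg}. Suppose $S(\Xx,\Yy_n)\to0$, with all diameters at most $D$. It suffices to show that every subsequence has a further subsequence converging to $\Xx$, so we extract freely. By Lemma~\ref{lem:mass}, $M_{\Yy_n}\to M_\Xx$ and $\Delta(\Xx,\Yy_n)\to0$. Let $(\alpha_n,\beta_n)$ be the marginals of an optimal plan, and $\B_n=(Y_n,\beta_n,d_{Y_n})$. By~\eqref{eq:three},
\[
e_\Xx(\alpha_n)\to0,\qquad \Dd(X_{\alpha_n},\B_n)\to0 .
\]
Assume $\alpha_n\to\alpha$ weakly. Then $X_{\alpha_n}\to X_\alpha$ for $\GW$. Since $\Phi$ is continuous and $V_\Xx$ is lower semicontinuous, $e_\Xx(\alpha)=0$.

We use the compactness theorem of Lov\'asz and Szegedy~\cite{LS}: every sequence of symmetric measurable functions $[0,1]^2\to[0,D]$ has a subsequence which, after measure-preserving changes of variable, converges in cut norm to such a function. It provides maps $T_n:[0,1]\to Y_n$ of law $\beta_n$ such that $b_n=d_{Y_n}(T_n,T_n)$ converges in cut norm to a kernel $b$. By~\eqref{eq:cut}, the network $\B=([0,1],\mathrm{Leb},b)$ satisfies $\Dd(X_\alpha,\B)=0$.

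Apply Theorem~\ref{thm:rigid} to this pair. As $e_\Xx(\alpha)=0$, the continuous function $\kappa(F,F)$ is the density of an optimal self-plan of $\Xx$. Since $\Xx$ is resolved, $F$ is injective. Identify $F(X)$ with $X$, so that $G$ takes its values in $X$ almost everywhere and has law $\alpha$. Theorem~\ref{thm:rigid}(iii) and cut norm convergence give the hypothesis of Lemma~\ref{lem:osc}. Hence the couplings $\gamma_n=(G,T_n)_\sharp\mathrm{Leb}$ of $(\alpha,\beta_n)$ satisfy $\dis(\gamma_n)\to0$. This settles the case $\rho=\infty$.

For $\rho<\infty$, let $\gamma_n'=\frac{\mathrm d\bar\nu_n}{\mathrm d\beta_n}\gamma_n$. Its second marginal is $\bar\nu_n$. By Proposition~\ref{prop:reg}, $\gamma_n'\le e^{D^2/\eps}\gamma_n$, so $\dis(\gamma_n')\to0$. We may assume that the first marginals of $\gamma_n'$ converge weakly to a probability $\nu'$ on $X$. Since $J(\Yy_n,\Yy_n)$ converges and $0\le J(\bar\Yy_n,\bar\Yy_n)\le D^2$, equation~\eqref{eq:scale} lets us assume $m(\nu_n)\to m_\infty\in(0,\infty)$. Then $\Yy_n\to\Yy=(X,d_X,m_\infty\nu')$. By continuity $S(\Xx,\Yy)=0$, and (i) gives $\Yy\sim\Xx$.

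\emph{The converse.} Let $\rho=\infty$ and take a core with $F$ not injective. Disintegrate $\mu=\int\mu_z\dd\eta(z)$ along $F$, and set $\gamma=\int\mu_z\otimes\mu_z\dd\eta(z)$. On $Y=\spt\gamma\subset X^2$ we have $F(y_1)=F(y_2)$. Let $a_i(y,y')=d_X(y_i,y_i')$ and
\[
\Yy=\big(Y,\tfrac12(a_1+a_2),\gamma\big).
\]
Each $a_i$ is a pull-back of $d_X$, and $\Phi$ is convex in each kernel separately. Hence $\Phi(Y_\gamma,Y_\gamma)\le\Phi(X_\mu,X_\mu)$. The density $\kappa(F(x),F(y_1))=\kappa(F(x),F(y_2))$ shows that $\Phi(X_\mu,Y_\gamma)\ge\Phi(X_\mu,X_\mu)$. So $S(\Xx,\Yy)=\Dd(X_\mu,Y_\gamma)\le0$, and $S(\Xx,\Yy)=0$.

It remains to see that $\Yy\not\sim\Xx$. We have
\[
\int d_X^2\dd\mu\dd\mu-\int d_Y^2\dd\gamma\dd\gamma=\tfrac14\|a_1-a_2\|_{L^2}^2=\tfrac12\|d_X-\bar d(F,F)\|_{L^2}^2 .
\]
Suppose this is zero. Then $d_X(x,\cdot)$ lies in the closed subspace $\{h\circ F\}$ of $L^2(\mu)$ for almost every $x$, and by continuity for every $x$. Take $x\ne x'$ in one fibre. By equitability, $d_X(x,\cdot)-d_X(x',\cdot)$ is also orthogonal to that subspace. So this continuous function vanishes identically, which is false at $x$. \qed

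\section{Proof of Theorem~\ref{thm:examples}}\label{app:ex}

Write $d=d_X$. If $\Xx$ is not resolved, Theorem~\ref{thm:zero} gives an optimal self-plan $\pi=\kappa(F,F)\,\alpha\otimes\alpha$ with $F$ equitable, and points $x\ne x'$ in one fibre. For bounded $g$, the function $z\mapsto\int\kappa(F(z),F(y))g(y)\dd\alpha(y)$ depends only on $F(z)$. Therefore
\begin{equation}\label{eq:star}
\int\big(d(x,z)-d(x',z)\big)g(y)\dd\pi(z,y)=0\quad\text{for all bounded measurable }g .
\end{equation}
Taking $g=1$ shows that $x$ and $x'$ have the same eccentricity for $\alpha$.

\subsection{Generic measures}

\emph{Finite spaces.} Let $X$ have $n\ge2$ points. For $x\ne x'$, the linear equation $\sum_z(d(x,z)-d(x',z))\alpha_z=0$ fails at $\alpha=\delta_x$. So the marginal $\alpha$ above lies in a finite union $\Sigma$ of affine subspaces of dimension at most $n-2$. For $\rho=\infty$ we have $\alpha=\mu$, and the claim follows.

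For $\rho<\infty$ we use a contact set argument of Alexandrov-Bakelman-Pucci type. Rescale $\mu$ so that $\mu=e^\theta$ with $\sum_x\theta_x=0$. The self-transport functional is
\[
J_\theta(\pi)=J_0(\pi)-2(\rho+\eps)\ip\theta{\pi_1+\pi_2}.
\]
Restrict $\theta$ to a ball. By Proposition~\ref{prop:reg}, the entries of all optimal self-plans are then bounded below, so $J_0$ has a bounded Hessian on a uniform neighborhood of these plans. Let $\pi,\pi'$ be optimal for $\theta,\theta'$, with marginals $(\alpha,\alpha)$ and $(\alpha',\alpha')$. Put $\pi''=\pi'+t\operatorname{diag}(\theta-\theta')$. For $t$ below a uniform threshold, $\pi''$ is a probability plan. Since $\pi'$ is an interior minimizer,
\[
J_{\theta'}(\pi'')\le J_{\theta'}(\pi')+Ct^2|\theta-\theta'|^2\le J_{\theta'}(\pi)+Ct^2|\theta-\theta'|^2 .
\]
Adding $J_\theta(\pi)\le J_\theta(\pi'')$ gives
\[
\big(4(\rho+\eps)t-Ct^2\big)|\theta-\theta'|^2\le4(\rho+\eps)\ip{\theta-\theta'}{\alpha-\alpha'} .
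\]
With $t$ small and fixed, this yields $|\theta-\theta'|\le C'|\alpha-\alpha'|$. The unresolved $\theta$ in the ball thus form a Lipschitz image of a subset of $\Sigma$. This is a null set in dimension $n-1$.

\emph{Compact spaces.} Let $N_\delta$ be the set of probabilities $\mu$ on $X$ for which some optimal self-plan satisfies~\eqref{eq:star} with some $x,x'\in X$ such that $d(x,x')\ge\delta$. These points need not lie in $\spt\mu$.

The set $N_\delta$ is closed. Indeed, if $\mu_n\to\mu$, the optimal values converge by Proposition~\ref{prop:reg}. By joint lower semicontinuity, weak limits of optimal plans are then optimal. Condition~\eqref{eq:star} can be tested on continuous $g$, so it passes to the limit.

The set $N_\delta$ has empty interior. By the finite case, the resolved measures whose support is a finite $\delta/3$-net of $X$ are dense. For such a measure, Theorem~\ref{thm:zero} writes the density of every optimal self-plan as $\kappa(F,G)$ with $F,G$ bijective. The plan is therefore an invertible matrix. Then~\eqref{eq:star} forces $d(x,\cdot)=d(x',\cdot)$ on the net, so $d(x,x')\le2\delta/3$.

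Measures of full support form a dense $G_\delta$ set, and those outside $\bigcup_jN_{1/j}$ are resolved. Baire's theorem gives (i).

\subsection{Point clouds}

The level sets of $z\mapsto|x_1-z|-|x_2-z|$ are null in $\RR^k$ when $k\ge2$ and $x_1\ne x_2$. By Fubini's theorem in a third point, almost every cloud has distinct points and distinct eccentricities for $\mu$. This settles $\rho=\infty$.

Let $\rho<\infty$. An unresolved cloud has a partition which is equitable for some positive $\alpha$ and has a block containing two points $x\ne x'$. There are finitely many partitions of the indices, so we fix one. We use Schoenberg's theorem~\cite{Sch} that the matrix $(|x_i-x_j|)_{i,j}$ of two or more distinct Euclidean points is invertible.

Suppose there is another block $B$. The function $\psi(y)=\sum_{z\in B}\alpha_z|y-z|$ is constant on $B$. Hence the points of $B$ determine $\alpha|_B$, and thus $\psi$, up to a positive factor. This is trivially true if $B$ is a singleton. The function $\psi$ is analytic and nonconstant on the connected set $\RR^k\setminus B$, so its level sets are null. Equitability requires $\psi(x)=\psi(x')$, which is a null event by Fubini's theorem.

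Suppose instead that there is a single block. Then $\pi=\alpha\otimes\alpha$, and $\sum_j|x_i-x_j|\alpha_j$ does not depend on $i$. So the cloud determines $\alpha$, and dilations do not change it. Stationarity of $\alpha'\mapsto J(\alpha'\otimes\alpha')$ at $\alpha$ says that
\[
\sum_j|x_i-x_j|^2\alpha_j+(\rho+\eps)\log(\alpha_i/\mu_i)
\]
does not depend on $i$. If this holds for two different dilates of a cloud, then $\alpha=\bar\mu$. All eccentricities for $\mu$ are then equal, a case already excluded. Otherwise it holds at no more than one point of each ray in $(\RR^k)^n$, which is a null set in polar coordinates. This proves (ii).

\subsection{Small regularization}

We prove (iii) for every compact metric space with the following property.

\medskip\noindent
(R) \emph{There is $c>0$ such that, for all $x\ne x'$, after possibly exchanging them, $d(x,\cdot)-d(x',\cdot)\ge c\,d(x,x')$ on some ball $B(z_0,c)$ of $X$.}
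\medskip

Normalize $m(\mu)=1$. Suppose $\Xx$ is unresolved along $\eps_n\to0$, and take $\pi_n,\alpha_n,x_n,x_n'$ as in~\eqref{eq:star}. Partition $X$ into $N$ sets $C_i$ of diameter at most $\delta$, and discard the null ones. The plan $\sum_i\mu|_{C_i}\otimes\mu|_{C_i}/\mu(C_i)$ gives $J(\pi_n)\le4\delta^2+2\eps_n\log N$. So $J(\pi_n)\to0$. Hence $\dis(\pi_n)\to0$ and, by Pinsker's inequality, $\alpha_n\to\mu$ in total variation.

Any weak limit $\pi$ of $(\pi_n)$ has zero distortion. It also inherits from the kernels $\kappa$ the inequality
\[
\Big(\int f\otimes g\dd\pi\Big)^2\le\int f\otimes f\dd\pi\int g\otimes g\dd\pi\qquad(f,g\in C(X)).
\]
So $(z,y)\in\spt\pi$ implies $(z,z)\in\spt\pi$, and zero distortion gives $d(y,z)=d(z,z)=0$. Thus $\pi$ is carried by the diagonal, and $\pi_n(d\ge c/2)\to0$.

Let $B(z_n,c)$ be the ball given by (R) for $(x_n,x_n')$. In~\eqref{eq:star}, take for $g$ the indicator of $B(z_n,c/2)$. Since $d(x_n,\cdot)-d(x_n',\cdot)\ge-d(x_n,x_n')$ everywhere, dividing by $d(x_n,x_n')$ gives
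\[
0\ge c\,\alpha_n\big(B(z_n,c/2)\big)-(1+c)\,\pi_n(d\ge c/2).
\]
This is impossible for large $n$, because $\inf_z\mu(B(z,c/2))>0$. It remains to check (R) in the three cases.

\emph{Finite spaces.} Take $z_0=x'$, and $c\le1$ smaller than all nonzero distances.

\emph{Euclidean sets.} Let $D=\diam X>0$, and let $w>0$ be the least width of $X$ in the directions of its affine hull. With $e=(x-x')/|x-x'|$ and $o=(x+x')/2$,
\[
|x-z|-|x'-z|=\frac{2|x-x'|\,\ip e{o-z}}{|x-z|+|x'-z|}.
\]
After possibly exchanging $x$ and $x'$, some $z_0\in X$ has $\ip e{o-z_0}\ge w/2$. On $B(z_0,w/4)$ the expression is then at least $|x-x'|\,w/(4D)$.

\emph{Manifolds.} If $d(x,x')\ge\delta$, then $d(x,\cdot)-d(x',\cdot)\ge d(x,x')/2$ on $B(x',\delta/4)$. For close pairs, let $r$ be half the injectivity radius. For a unit tangent vector $v$, the derivative of $d(\cdot,z)$ along $v$ equals $-1$ when $z=\exp(rv)$. It is continuous in $(v,z)$ near this compact set of pairs, so it is at most $-1/2$ on a uniform neighborhood of that set. Let $d(x,x')<\delta$, let $v$ be the initial unit velocity of the minimal geodesic from $x$ to $x'$, and let $z_0=\exp(rv)$. If $\delta$ and $c$ are small enough, integrating along the geodesic gives $d(x,z)-d(x',z)\ge d(x,x')/2$ for all $z\in B(z_0,c)$.

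\subsection{Equitable maps in the balanced case}

If every map equitable for $\mu$ is injective, then $\Xx$ is resolved for all $\eps$ by Theorem~\ref{thm:zero}. Conversely, let $F$ be equitable with fibres of diameter at most $\delta$, and let $D=\diam X$. Let $p$ be the density of an optimal self-plan. Let $p'$ be its conditional expectation given $(F(x),F(y))$, which is again a coupling, and put $\zeta=p-p'$.

By equitability, $c_{p'}$ is a function of $(F(x),F(y))$, so $\int c_{p'}\zeta\dd\mu\dd\mu=0$. Hence $\ip dd_p=\ip dd_{p'}+\ip dd_\zeta$, with the notation extended to signed densities. For $\tilde d=\bar d(F,F)$ we have $\ip{\tilde d}{\tilde d}_\zeta=0$ and $|d-\tilde d|\le2\delta$ almost everywhere. Therefore $\ip dd_\zeta\le4D\delta\|\zeta\|_{L^1}^2$. Pinsker's inequality gives
\[
I(p)-I(p')=\int p\log(p/p')\dd\mu\dd\mu\ge\tfrac12\|\zeta\|_{L^1}^2 .
\]
It follows that
\[
0\le\Psi(p)-\Psi(p')\le(4D\delta-\eps/2)\|\zeta\|_{L^1}^2 .
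\]
For $\eps>8D\delta$ this forces $p=p'$. Then $c_p(\cdot,y)$ is constant on the fibres of $F$, and by~\eqref{eq:schr} so is the continuous density $p(\cdot,y)$. If $F$ is not injective, $\Xx$ is not resolved. This proves (iv). \qed

\end{document}
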